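# AN SQP-TYPE METHOD WITH A CUBE-ROOT ITERATION BOUND FOR MONOTONE VARIATIONAL INEQUALITIES WITH CONVEX QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study monotone variational inequalities on a bounded set given by $m$ convex quadratic constraints, with a known strictly feasible point. We present a method whose subproblems contain only linearized constraints and one weighted sum of the constraint Hessians. It reaches accuracy $\varepsilon$ after $m^{1/3}\log(1/\varepsilon)$ exactly solved subproblems, up to logarithms of $m$ and of two scaling constants. For a quadratically constrained convex quadratic program the subproblems are convex quadratic programs, and the bound compares with the $\sqrt m\,\log(1/\varepsilon)$ Newton steps of interior point methods. We also prove two lower bounds for deterministic methods in high dimension. The exponent $1/3$ is optimal if the Jacobian of the Lagrangian is accessed through products and linear solves. Order $m^{1/4}$ iterations are necessary even if this matrix is available explicitly.

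**Key Words:** Variational inequality problem, quadratic constraints, sequential quadratic programming, iteration complexity, lower bounds.

## 1 Introduction

The *variational inequality problem* VIP$(X,F)$ asks for a point $x^*\in X$ with
$$F(x^*)^T(u-x^*)\ge 0\quad\text{for all }u\in X:=\{x\in\mathbb R^n\mid h(x)=0,\ g(x)\ge0\}.$$
We work under the following assumptions.

**(A1)** $F:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

**(A2)** $h$ is affine, and $g_1,\dots,g_m$ ($m\ge1$) are concave polynomials of degree at most two.

**(A3)** $X$ is bounded, and we know a *strictly feasible* point $x^0$, that is, $h(x^0)=0$ and $g(x^0)>0$.

Accuracy is measured by the dual gap function
$$\operatorname{gap}(x):=\max_{u\in X}F(u)^T(x-u).$$

A Newton-type method for the Karush-Kuhn-Tucker system evaluates the problem functions, the constraint gradients and the Jacobian of the Lagrangian. For affine $F$, this Jacobian is
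$$J(z):=F'-\sum_{j=1}^m z_j\nabla^2g_j ,$$
where $z$ is the multiplier vector. QP-based methods such as that of Facchinei et al. [6] then solve a subproblem with linear inequality constraints. Kanzow and Qi [9] showed that one linear system per iteration preserves the global and local convergence properties of [6].

The one test problem that troubled the method of [9] was also the only one with a nonlinear constraint, an ellipsoid. Its authors suspected that nonlinear constraints make a variational inequality much harder than polyhedral ones. This suggests a quantitative question. If $F$ is affine and $X$ is polyhedral, one linearization contains the whole problem. *How many linearizations are needed once the constraints are curved, if polyhedral subproblems may be solved?*

For convex quadratic constraints, interior point methods need $O(\sqrt m\,\log(1/\varepsilon))$ Newton steps; see Jarre [8] and Nesterov and Nemirovskii [15]. To our knowledge, this has been the best bound that is logarithmic in the accuracy and independent of $n$, even when quadratic programs are admitted as subproblems. Our results are as follows.

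(a) Under (A1)–(A3), a deterministic method finds a strictly feasible $x$ with $\operatorname{gap}(x)\le\varepsilon$ by solving
$$O\big(m^{1/3}\log^{8/3}(2m)\,\log(RG_0/\varepsilon)\big)$$
monotone variational inequalities on polyhedra exactly (Theorem 4.5). Here $R$ and $G_0$ are the scaling constants in (5). No regularity or uniqueness of the solution is required.

(b) For affine $F$, each subproblem is affine and uses a single matrix $J(z)$. If $F'$ is also symmetric, it is a convex quadratic program with $n+m$ variables and $2m$ inequalities.

(c) In sufficiently high dimension, every deterministic method that accesses one matrix $J(z)$ per iteration through products and linear solves needs $\Omega(m^{1/3})$ iterations (Theorem 5.2). This holds for constant $F$, constant accuracy and any prescribed number of right-hand sides.

(d) If $J(z)$ is given explicitly, deterministic methods still need $\Omega(m^{1/4})$ iterations in high dimension, whatever subproblems they solve (Theorem 5.2).

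Thus the suspicion in [9] is correct in a precise sense, and in the setting of (c) the cost of curvature is $m^{1/3}$ up to logarithms. We count subproblems and not arithmetic operations. In particular, (a) says nothing new about linear programming.

The exponent $1/3$ is known from reweighted least squares; see Christiano et al. [4], Chin et al. [3], Ene and Vladu [5] and Jambulapati et al. [7]. For problems of $\ell_\infty$ type, those bounds are polynomial in $1/\varepsilon$. High-accuracy bounds with this exponent are known for $\ell_p$-regression with fixed finite $p$ [1], for unit capacity flows [10] and for M-matrices [17]. Ben-Tal and Nemirovski [2] approximate quadratic constraints by a single lifted polyhedron. This requires a factorization of every constraint Hessian and up to order $mn\log(1/\varepsilon)$ additional variables.

Several of our tools come from earlier work. Raising the weights of violated constraints goes back to [4, 5], and repeating a crude solution step in order to reach high accuracy is the refinement idea of [1]. Our stepsize rule and the resulting iteration count follow Monteiro and Svaiter [12]. The multiplicative update and the logarithmic term in our potential resemble those of the exponential multiplier method [16]. The lower bounds use the resisting oracle of Nemirovski and Yudin [13] with a tridiagonal chain as in [14].

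The new difficulty is that the linearized slacks may vary by large, unknown factors, so that it is not known how much weight a constraint can safely receive. Moreover, a variational inequality has no objective function with which to measure progress. Lemma 4.1 deals with both points.

Section 2 collects some preliminary facts. Section 3 states the algorithm and shows that its steps are well-defined. The upper bound is proved in Section 4 and the lower bounds in Section 5. Section 6 contains some final remarks.

Concerning notation, $\|\cdot\|$ is the Euclidean norm, $t_+:=\max\{t,0\}$, and $\preceq$ is the semidefinite order. The matrix $\nabla g(x)$ has columns $\nabla g_j(x)$. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2 Mathematical Background

We begin with a classical existence result; see [11, Chapter I].

**Proposition 2.1** *Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $T:C\to\mathbb R^n$ be continuous. Then VIP$(C,T)$ has a solution if $C$ is bounded, or if $0\in C$ and $T(d)^Td/\|d\|\to\infty$ as $\|d\|\to\infty$ in $C$.*

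On $X$, the gap is nonnegative, and by Minty's lemma it vanishes exactly at the solutions. It also controls the usual error measures. To see this, let $x\in X$, let $x^*$ be a solution, and insert $u=(x+x^*)/2$ into its definition. If $F=\nabla f$ for a convex quadratic $f$, we get $f(x)-f(x^*)\le2\operatorname{gap}(x)$. If $F$ is strongly monotone with modulus $\alpha$, we get $\alpha\|x-x^*\|^2\le4\operatorname{gap}(x)$.

Put $A_j:=-\frac12\nabla^2g_j\succeq0$. With a strictly feasible point $x$, we associate the affine functions and seminorms
$$\lambda_j(d):=2+\frac{\nabla g_j(x)^Td}{g_j(x)},\qquad |d|_j:=\Big(\frac{d^TA_jd}{g_j(x)}\Big)^{1/2}.$$
Taylor's formula then reads
$$g_j(x+d)/g_j(x)=\lambda_j(d)-1-|d|_j^2. \tag{1}$$
The linearized feasible set is the polyhedron
$$P:=\{d\mid h(x+d)=0,\ \lambda_j(d)\ge1\text{ for all }j\}.$$
By (1), every $u\in X$ satisfies
$$u-x\in P\quad\text{and}\quad 1+|u-x|_j^2\le\lambda_j(u-x)\ \text{ for all }j. \tag{2}$$
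Finally, we define
$$\Lambda_x(u):=\frac1m\sum_{j=1}^m\lambda_j(u-x).$$

The next result shows that a direction remains useful if it violates the quadratic constraints by a constant factor.

**Lemma 2.2** *Let $d\in P$ satisfy $|d|_j^2\le100\lambda_j(d)$ for all $j$. Then $x^+:=x+d/200$ is strictly feasible, and*
$$\Lambda_{x^+}(u)\le3+\frac{800}m\sum_{j=1}^m\frac{\lambda_j(u-x)}{\lambda_j(d)}\quad\text{for all }u\in X.$$

**Proof.** Put $t:=1/200$. We have $h(x^+)=0$, and (1) gives
$$g_j(x^+)/g_j(x)=1-2t+t\lambda_j(d)-t^2|d|_j^2\ge\lambda_j(d)/400>0.$$
Let $e:=u-x$. By (1) with base point $x^+$, the $j$th term in the average $\Lambda_{x^+}(u)$ equals
$$1+\frac{g_j(u)+(u-x^+)^TA_j(u-x^+)}{g_j(x^+)}.$$
By (1) and (2), the numerator divided by $g_j(x)$ is
$$\lambda_j(e)-1-|e|_j^2+|e-td|_j^2\le\lambda_j(e)+|e|_j^2+2t^2|d|_j^2\le2\lambda_j(e)+\lambda_j(d)/200.$$
Hence the $j$th term is at most $3+800\lambda_j(e)/\lambda_j(d)$. $\square$

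## 3 Statement of Algorithm

The method proceeds in stages. During a stage, the base point $x$ and the objects $\lambda_j$, $|\cdot|_j$ and $P$ are fixed. We use the constants
$$\ell:=30+2\ln m,\qquad H:=10^6\,\ell,\qquad B:=5000\,mH.$$
Since $\ell\le30m$ and $e^{30}>10^{13}$, we have $B\le e^\ell$.

**Algorithm 3.1** *(One Stage)*

**(S.0)** *(Initialization)* The input is a strictly feasible $x$ and a continuous monotone map $T:\mathbb R^n\to\mathbb R^n$. Set $w_j:=1$, $\sigma_j:=1$ and $y^j:=0\in\mathbb R^n$ for $j=1,\dots,m$. Set $k:=0$.

**(S.1)** *(Model)* Define
$$Q_k(d):=\sum_{j=1}^m w_j\Big(|d-y^j|_j^2+\frac{100}{\sigma_j}\big(\sigma_j-\lambda_j(d)\big)_+^2\Big).$$

**(S.2)** *(Subproblem Solution)* For $\eta=1,\frac12,\frac14,\dots$, compute a point $d\in P$ with
$$\big(\eta m\,T(x+d)+\nabla Q_k(d)\big)^T(d'-d)\ge0\quad\text{for all }d'\in P, \tag{3}$$
until
$$\eta\sqrt{Q_k(d)}\le1/\ell. \tag{4}$$
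Call the accepted pair $(\eta_k,d^k)$.

**(S.3)** *(Update)* For every $j$, compute
$$\gamma_j:=\Big(1-\frac{\lambda_j(d^k)}{\sigma_j}\Big)_+,\qquad
\chi_j:=\begin{cases}1&\text{if }|d^k|_j^2>40\min\{\lambda_j(d^k),\sigma_j\},\\0&\text{otherwise,}\end{cases}$$
$$\delta_j:=\frac1{200}\Big(4\chi_j+\frac{\eta_k}{w_j\lambda_j(d^k)}\Big),$$
and then set
$$y^j\leftarrow(1-\chi_j)d^k,\qquad\sigma_j\leftarrow\sigma_j\exp(\delta_j-\gamma_j),\qquad w_j\leftarrow w_j\Big(1+\frac{\chi_j}{200\ell}\Big).$$

**(S.4)** *(Termination Criterion)* Set $k\leftarrow k+1$ and $S_k:=\sum_{i<k}\eta_i$. If $S_k<H$, go to (S.1). Otherwise return
$$x^+:=x+\frac1{200\,S_k}\sum_{i<k}\eta_id^i.$$

The overall method needs two positive numbers
$$R\ge\max_{u\in X}\Lambda_{x^0}(u),\qquad G_0\ge\max_{x\in X}\operatorname{gap}(x). \tag{5}$$
They enter the bound only through their logarithms. We always have $R\ge2$, and the choice $R=2+\operatorname{diam}(X)\max_j\|\nabla g_j(x^0)\|/g_j(x^0)$ is admissible.

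**Algorithm 3.2** *(SQP-type Algorithm)*

**(S.0)** *(Initialization)* Choose $\varepsilon\in(0,G_0]$, and set $x:=x^0$, $G:=G_0$.

**(S.1)** *(Centering)* Repeat $\lceil\log_2R\rceil$ times: apply Algorithm 3.1 to $x$ and $T=0$, and set $x\leftarrow x^+$.

**(S.2)** *(Termination Criterion)* If $10G\le\varepsilon$, return $x$.

**(S.3)** *(Gap Reduction)* Apply Algorithm 3.1 to $x$ and $T=F/G$. Set $x\leftarrow x^+$ and $G\leftarrow\frac{399}{400}G$, and go to (S.2).

Let us explain the role of the variables. The weights $w_j$ determine the Hessian of the model, and $y^j$ is a proximal center for constraint $j$. If $\chi_j=1$, we say that constraint $j$ is *reset*: its center returns to the origin and its weight grows.

A larger weight is harmful if the solution has a large linearized slack $\lambda_j$. For this reason a reset also raises the target $\sigma_j$, below which the linearized slack is penalized. If the subproblems miss this target, it decreases again. The small second term in $\delta_j$ imitates a logarithmic barrier and prepares the next stage.

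The positive parts in $Q_k$ can be removed by introducing variables $p_j$ with constraints $\lambda_j(d)+p_j\ge\sigma_j$ and costs $100w_jp_j^2/\sigma_j$. For affine $F$, problem (3) then becomes a monotone affine variational inequality with $n+m$ variables and $2m$ inequalities. For $T=F/G$, its matrix in the variable $d$ is a positive multiple of $J(z)$, where
$$z_j=\frac{G\,w_j}{\eta\, m\,g_j(x)}. \tag{6}$$
For $T=0$, it is $J(z)-F'$ with $z_j=w_j/g_j(x)$. If $F'$ is symmetric, the subproblem is a convex quadratic program.

We now verify that (S.2) can be carried out.

**Lemma 3.3** *Problem (3) has a solution for every $\eta>0$.*

**Proof.** There is a $c>0$ such that $\sum_j|d|_j^2\ge c\|d\|^2$ for all $d\in P$ of large norm. Otherwise a limit of normalized points gives a unit recession direction $v$ of $P$ with $A_jv=0$ for all $j$. Then $x+tv\in X$ for all $t\ge0$, contradicting (A3). Hence $Q_k$ grows quadratically on $P$. Monotonicity and convexity give
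$$\big(\eta mT(x+d)+\nabla Q_k(d)\big)^Td\ge\eta m\,T(x)^Td+Q_k(d)-Q_k(0),$$
so Proposition 2.1 applies. $\square$

**Lemma 3.4** *The loop in (S.2) of Algorithm 3.1 is finite. If $\eta_k<1$, then*
$$\eta_k\sqrt{Q_k(d^k)}>\frac1{4\ell}.$$

**Proof.** Let $d$ and $d'$ solve (3) for $\eta$ and $2\eta$, respectively. Put $\rho:=\sqrt{Q_k(d)}$ and $\rho':=\sqrt{Q_k(d')}$. The function $\sqrt{Q_k}$ is the Euclidean norm of a vector of nonnegative convex functions, and is therefore convex. Thus
$$\nabla Q_k(d)^T(d'-d)\le2\rho(\rho'-\rho),$$
and the same holds with the two points exchanged. (If $\rho=0$, both sides vanish.)

Add twice the inequality (3) for $d$ to the inequality (3) for $d'$, each tested at the other point. By monotonicity of $T$,
$$0\le2\nabla Q_k(d)^T(d'-d)+\nabla Q_k(d')^T(d-d')\le2(2\rho-\rho')(\rho'-\rho).$$
Hence $\rho\le\rho'\le2\rho$. The first inequality shows that (4) eventually holds. If $2\eta$ was rejected, the second gives $4\eta\rho\ge2\eta\rho'>1/\ell$. $\square$

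**Lemma 3.5** *Throughout Algorithm 3.1, we have $w_j\ge1$, $\sigma_j\ge1$, $|y^j|_j^2\le40\sigma_j$ and $0\le\delta_j\le1/40$.*

**Proof.** We use induction. The weights do not decrease. The updated value of $\sigma_j$ is at least
$$\sigma_j\exp(-\gamma_j)\ge\sigma_j(1-\gamma_j)=\min\{\lambda_j(d^k),\sigma_j\}\ge1.$$
Together with the definition of $\chi_j$, this also proves the bound on the updated $y^j$. The last assertion follows from $\eta_k\le1\le w_j\lambda_j(d^k)$. $\square$

## 4 Global Convergence and Complexity

We first analyse one stage. For $u\in X$ and $v:=u-x$, define the potential
$$\Pi_k(u):=\sum_{j=1}^mw_j\Big(|y^j-v|_j^2+200\sigma_j+200\lambda_j(v)\,(\ell-\ln\sigma_j)\Big),$$
where $w_j,\sigma_j,y^j$ have their values at the beginning of iteration $k$. By (2),
$$\Pi_0(u)\le200(\ell+1)\,m\Lambda_x(u)\le400\,\ell m\,\Lambda_x(u). \tag{7}$$

The following estimate is the central step. Its point is that resets and weight increases contribute nothing to the right-hand side.

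**Lemma 4.1** *For every iteration $k$ and every $u\in X$, with $v=u-x$,*
$$\Pi_{k+1}(u)-\Pi_k(u)+\nabla Q_k(d^k)^T(v-d^k)\le-\frac12Q_k(d^k)+\eta_k\sum_{j=1}^m\Big(4-\frac{\lambda_j(v)}{\lambda_j(d^k)}\Big).$$

**Proof.** We prove the inequality term by term. Fix $j$, drop the indices $j$ and $k$, and mark updated values by a superscript $+$. Write $\lambda:=\lambda_j(d)$ and $\lambda^*:=\lambda_j(v)$. We shall use
$$|v|^2\le\lambda^*,\qquad\min\{\lambda,\sigma\}=\sigma(1-\gamma),\qquad\gamma\lambda=\sigma\gamma(1-\gamma).$$
The $j$th term $q$ of $Q_k$ satisfies $q(d)=w(|d-y|^2+100\sigma\gamma^2)$ and
$$\nabla q(d)^T(v-d)=w\big(|y-v|^2-|d-v|^2-|d-y|^2+200\gamma(\lambda-\lambda^*)\big).$$
Let $w^+\psi^+$ be the $j$th term of $\Pi_{k+1}(u)$, and let $D$ be the $j$th term on the left-hand side of the assertion. Since $\ln\sigma^+=\ln\sigma+\delta-\gamma$, we obtain
$$\frac Dw=\big(|y^+-v|^2-|d-v|^2\big)+\frac{\chi\psi^+}{200\ell}+200\big(\sigma^+-\sigma+\gamma\lambda\big)-|d-y|^2-4\chi\lambda^*-\frac{\eta\lambda^*}{w\lambda}. \tag{8}$$
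We estimate the first three terms.

The first term vanishes if $\chi=0$. If $\chi=1$, then $y^+=0$ and $|d|^2>40\sigma(1-\gamma)$, so
$$|v|^2-|d-v|^2\le2|d|\,|v|-|d|^2\le2|v|^2-\tfrac12|d|^2\le2\lambda^*-20\sigma(1-\gamma).$$

The second term also vanishes if $\chi=0$. If $\chi=1$, we use $1\le\sigma^+\le2\sigma$ from Lemma 3.5 to get
$$\frac{\psi^+}{200\ell}\le\frac{\lambda^*+200\sigma^++200\ell\lambda^*}{200\ell}\le2\lambda^*+2\sigma.$$

For the third term, note that
$$\exp(\delta-\gamma)\le\exp(-\gamma)+2\delta\le1-\gamma+\tfrac12\gamma^2+2\delta.$$
Therefore
$$200\big(\sigma^+-\sigma+\gamma\lambda\big)\le\sigma\Big(8\chi+\frac{2\eta}{w\lambda}-100\gamma^2\Big).$$

When these estimates are inserted into (8), the multiples of $\chi\lambda^*$ cancel, and we arrive at
$$D\le-\frac12q(d)-\frac{\eta\lambda^*}\lambda+w\sigma\Big[\chi\big(10-20(1-\gamma)\big)-50\gamma^2+\frac{2\eta}{w\lambda}\Big].$$
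If $\gamma\ge1/2$, the square bracket is at most $10-12.5+2<0$. If $\gamma<1/2$, its first two summands are nonpositive and $\sigma\le2\lambda$. In both cases, the last term is at most $4\eta$. $\square$

**Corollary 4.2** *After $k$ iterations, every $u\in X$ satisfies*
$$\Pi_k(u)+\frac12\sum_{i<k}Q_i(d^i)+\sum_{i<k}\eta_i\Big(m\,T(u)^T(x+d^i-u)+\sum_{j=1}^m\frac{\lambda_j(u-x)}{\lambda_j(d^i)}\Big)\le400\,\ell m\,\Lambda_x(u)+4mS_k. \tag{9}$$

**Proof.** We test (3) at $v=u-x\in P$. By monotonicity,
$$\nabla Q_i(d^i)^T(v-d^i)\ge\eta_im\,T(x+d^i)^T(d^i-v)\ge\eta_im\,T(u)^T(x+d^i-u).$$
Now sum Lemma 4.1 over $i<k$ and use (7). $\square$

From now on we assume that the input of the stage has the following property:

**(C)** VIP$(X,T)$ has a solution $u^*$ with $T(u^*)^T(x-u^*)\le10$ and $\Lambda_x(u^*)\le2\cdot10^6$.

The points $x+d^i$ may be infeasible, so the terms in (9) that contain $T(u^*)$ may be negative. We control them through the averages
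$$\bar d^k:=\frac1{\bar S_k}\sum_{i<k}\eta_id^i,\qquad\bar S_k:=\max\{S_k,H\}.$$
Since $0\in P$, we have $\bar d^k\in P$. The termination criterion implies $H\le\bar S_k\le2H$.

**Lemma 4.3** *Assume (C). After any number $k$ of iterations, the following statements hold:*

*(a) $|\bar d^k|_j^2\le100\lambda_j(\bar d^k)$ for all $j$.*

*(b) $\sum_{i<k}Q_i(d^i)\le2B$.*

*(c) $w_j\sigma_j\le e^\ell$ for all $j$.*

**Proof.** The statements are clear for $k=0$. Let $k\ge1$, and suppose that they hold for $k-1$.

If constraint $j$ was reset $V$ times in the first $k-1$ iterations, then (c) and Lemma 3.5 give $(1+1/(200\ell))^V\le e^\ell$. Hence $V\le\ell(200\ell+1)$. So there are at most $201\ell^2$ resets of this constraint in the first $k$ iterations.

In an iteration $i$ without a reset of constraint $j$, we have $|d^i|_j\le9\sqrt{\lambda_j(d^i)}$. Now consider any iteration $i$, with $y^j$ and $\sigma_j$ taken before the update. If $\gamma_j<1/2$, then $\sigma_j\le2\lambda_j(d^i)$. Otherwise $\sigma_j\le4\sigma_j\gamma_j^2\le Q_i(d^i)/25$. Lemma 3.5 therefore yields
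$$|d^i|_j\le|y^j|_j+|d^i-y^j|_j\le\sqrt{40\sigma_j}+\sqrt{Q_i(d^i)}\le9\sqrt{\lambda_j(d^i)}+3\sqrt{Q_i(d^i)}.$$
We apply this estimate, together with (4), to the iterations with a reset. This gives
$$\sum_{i<k}\eta_i|d^i|_j\le9\sum_{i<k}\eta_i\sqrt{\lambda_j(d^i)}+603\,\ell.$$
Since $\lambda_j$ is affine and $\lambda_j(0)>0$, we have $\sum_{i<k}\eta_i\lambda_j(d^i)\le\bar S_k\lambda_j(\bar d^k)$. The Cauchy-Schwarz inequality now shows that
$$|\bar d^k|_j\le9\sqrt{\lambda_j(\bar d^k)}+603\,\ell/H\le10\sqrt{\lambda_j(\bar d^k)}.$$
This proves (a).

By Lemma 2.2, the point $x+\bar d^k/200$ belongs to $X$. Since $u^*$ is a solution, (C) implies $T(u^*)^T\bar d^k\ge-2000$. We also have $T(u^*)^T(x-u^*)\ge0$. Consequently,
$$\sum_{i<k}\eta_iT(u^*)^T(x+d^i-u^*)\ge\bar S_k\,T(u^*)^T\bar d^k\ge-4000H.$$
Thus (9) with $u=u^*$ gives
$$\Pi_k(u^*)+\frac12\sum_{i<k}Q_i(d^i)\le(800+8+4000)\,mH\le B. \tag{10}$$
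Finally, $\lambda_j(u^*-x)\le2\cdot10^6m\le e^\ell/2$ and $\ln\sigma_j-\ell\le\sigma_je^{-\ell}$. Hence
$$\Pi_k(u^*)\ge100\sum_jw_j\sigma_j,$$
and (b) and (c) follow from (10). $\square$

We can now summarize the cost and the effect of one stage. Put $a:=1/160000$.

**Proposition 4.4** *Assume (C). Then Algorithm 3.1 terminates after solving $O(m^{1/3}\ell^{8/3})$ subproblems. Its output $x^+$ is strictly feasible, and every $u\in X$ satisfies*
$$T(u)^T(x^+-u)+a\Lambda_{x^+}(u)\le\frac{199}{200}\,T(u)^T(x-u)+\frac a2\Lambda_x(u)+\frac1{40}. \tag{11}$$

**Proof.** Among the first $k$ iterations, at most $2H$ have $\eta_i=1$. Let $I$ be the set of the others. Lemmas 3.4 and 4.3 (b) give
$$\sum_{i\in I}\eta_i^{-2}\le32\ell^2B. \tag{12}$$
By Hölder's inequality,
$$|I|\le\Big(\sum_{i\in I}\eta_i\Big)^{2/3}\Big(\sum_{i\in I}\eta_i^{-2}\Big)^{1/3}\le(2H)^{2/3}(32\ell^2B)^{1/3}=O(m^{1/3}\ell^{5/3}).$$
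This bounds $k$. Iteration $i$ solves $1+\log_2(1/\eta_i)$ subproblems, and this number is $O(\ell)$ by (12). The first assertion follows.

At termination, $\bar S_k=S_k$ and $x^+=x+\bar d^k/200$. This point is strictly feasible by Lemmas 4.3 (a) and 2.2. Lemma 4.3 (c) gives $\ln\sigma_j\le\ell$, so $\Pi_k(u)\ge0$ for every $u\in X$.

We divide (9) by $mS_k$ and use the convexity of $1/\lambda_j$ on $P$ to get
$$T(u)^T(x+\bar d^k-u)+\frac1m\sum_{j=1}^m\frac{\lambda_j(u-x)}{\lambda_j(\bar d^k)}\le\frac{400\ell}H\Lambda_x(u)+4.$$
By Lemma 2.2 and $400\ell/H\le1/1600$, it follows that
$$T(u)^T(x+\bar d^k-u)+\frac{\Lambda_{x^+}(u)}{800}\le\frac{\Lambda_x(u)}{1600}+5.$$
Dividing by $200$ and adding $\frac{199}{200}T(u)^T(x-u)$ to both sides gives (11). $\square$

Our main result follows by linking the stages.

**Theorem 4.5** *Assume (A1)–(A3), let $R$ and $G_0$ satisfy (5), and let $0<\varepsilon\le G_0$. Then Algorithm 3.2, with exact solutions of the subproblems (3), returns a strictly feasible point $x$ with $\operatorname{gap}(x)\le\varepsilon$. The number of subproblems is*
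$$O\big(m^{1/3}\log^{8/3}(2m)\,\log(RG_0/\varepsilon)\big).$$

**Proof.** In a centering stage, (C) holds with $u^*=x$, because $T=0$ and $\Lambda_x(x)=2$. Inequality (11) becomes
$$\Lambda_{x^+}(u)\le\tfrac12\Lambda_x(u)+4000.$$
After (S.1), we therefore have $\Lambda_x(u)\le8001$ for all $u\in X$.

We claim that, whenever (S.2) is reached,
$$\frac1G\,F(u)^T(x-u)+a\Lambda_x(u)\le10\quad\text{for all }u\in X. \tag{13}$$
Initially, the left-hand side is at most $1+8001a<2$.

Suppose that (13) holds. By Proposition 2.1, VIP$(X,F)$ has a solution $u^*$. At $u=u^*$, both summands in (13) are nonnegative, so (C) holds for $T=F/G$. Proposition 4.4 then gives
$$\frac1G\,F(u)^T(x^+-u)+a\Lambda_{x^+}(u)\le\frac{199}{200}\cdot10+\frac1{40}=\frac{399}{400}\cdot10.$$
Multiplying by $400/399$ and using $\Lambda_{x^+}(u)\ge0$, we obtain (13) for the updated pair $(x,G)$.

In particular, $\operatorname{gap}(x)\le10G\le\varepsilon$ at termination. There are at most $\lceil\log_2R\rceil+\lceil400\ln(10G_0/\varepsilon)\rceil$ stages, and Proposition 4.4 bounds the cost of each. $\square$

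## 5 Lower Bounds

In this section, $F$ is affine and known in advance, and there are no equality constraints. Fix an integer $K\ge1$. A *method* is a deterministic procedure with unlimited computing power. It obtains information about $g$ in iterations, each of which has two parts.

First, the method chooses $z\in\mathbb R^m$ and gets access to $J(z)$ in one of two ways:

- **Explicit access.** It receives the matrix $J(z)$.
- **Solver access.** It submits, one after the other, at most $K$ pairs $(b,\rho)\in\mathbb R^n\times\mathbb R$. For each pair it receives $J(z)b$ and $(J(z)+\rho I)^\dagger b$, where $\dagger$ denotes the Moore-Penrose inverse.

Second, it submits at most $K$ points simultaneously and receives $g$ and $\nabla g$ at all of them. After its last iteration, it outputs a point.

Explicit access covers deterministic semismooth Newton, SQP and interior point methods that use second derivatives only through the Jacobian of the Lagrangian. In particular, it covers the method of [9], with line search trials counted among the submitted points. If $g$ is affine, a single iteration reveals the whole problem.

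The following lemma lets us hide one large coefficient from several prescribed multiplier vectors. We write $\mathbf 1_S$ for the indicator vector of an index set $S$.

**Lemma 5.1** *Let $S\subseteq\{1,\dots,m\}$ with $|S|\ge m/2$, and let at most $r$ vectors in $\mathbb R^m$ be given. Then there is a vector*
$$p=\nu-\vartheta\,\mathbf 1_S$$
*orthogonal to all of them, where $0<\vartheta\le2(r+1)/m$, $\nu\ge0$, $\max_j\nu_j=1$, and $\nu$ is supported on at most $r+1$ indices of $S$.*

**Proof.** Form a matrix whose rows are the given vectors and the all-ones vector. By Carathéodory's theorem, the sum of its columns with indices in $S$ is a nonnegative combination of at most $r+1$ of these columns. The coefficients $\tilde\nu_j$ sum to $|S|$, so the largest is at least $m/(2(r+1))$. Take $\vartheta:=1/\max_j\tilde\nu_j$ and $\nu:=\vartheta\tilde\nu$. $\square$

**Theorem 5.2** *Let $N\ge1$ and $n\ge2KN+8N+9$. Assume that*

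*(a) $m\ge4000(N+1)^3$ in the case of solver access, or*

*(b) $m\ge2000(N+1)^4$ in the case of explicit access.*

*Then, for every method, there are a constant map $F$ and constraints $g_j(x)=1-x^TA_jx$ with positive definite $A_j$ that have the following properties. Condition (5) holds with $x^0=0$, $R=2$ and $G_0=1$. If the output $\tilde x$ after $N$ iterations satisfies $g_j(\tilde x)\ge-1$ for all $j$, then $\operatorname{gap}(\tilde x)\ge1/8$.*

**Proof.** Put $r:=1$ in case (a) and $r:=N$ in case (b). Let
$$M:=8(N+1),\qquad\theta:=2(r+1)/m.$$
The assumptions give $5\theta M^3\le3$ and $(r+1)M\le m/2$.

*The instances.* We shall choose orthonormal vectors $u_1,\dots,u_M$, where $u_1$ is fixed in advance. Put $a_k:=u_k-u_{k+1}$ for $k<M$ and $a_M:=u_M$.

We shall also choose vectors $p^k=\nu^k-\vartheta_k\mathbf 1_{S^k}$, $k=1,\dots,M$, by Lemma 5.1. Here $S^k$ consists of the indices outside the supports of $\nu^1,\dots,\nu^{k-1}$. Thus $|S^k|\ge m/2$, and the vectors $\nu^k$ have disjoint supports. The instance is
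$$F\equiv-\frac{u_1}{2M},\qquad A_j:=5\theta I+\sum_{k=1}^Mp_j^k\,a_ka_k^T.$$
Since $\sum_ka_ka_k^T\preceq4I$ and $0<\vartheta_k\le\theta$, we have
$$\theta I+\sum_k\nu_j^k\,a_ka_k^T\ \preceq\ A_j\ \preceq\ 5\theta I+\sum_k\nu_j^k\,a_ka_k^T. \tag{14}$$
In particular, each $A_j$ is positive definite, and
$$(a_k^Tx)^2\le\max_jx^TA_jx\quad\text{for all }x\text{ and }k. \tag{15}$$
As $u_1=\sum_ka_k$, it follows that $|u_1^Tx|\le M$ on $X$. So $G_0=1$ is admissible. Since $\nabla g(0)=0$, so is $R=2$.

The point $\hat x:=\sum_{k=1}^M(M+1-k)u_k$ satisfies $a_k^T\hat x=1$ for all $k$ and $\|\hat x\|^2\le M^3$. By (14) and the disjointness of the supports,
$$\hat x^TA_j\hat x\le5\theta M^3+1\le4.$$
Hence $\hat x/2\in X$, and $u_1^T\hat x/2=M/2$.

*The answers.* At the beginning of iteration $k\le N$, the vectors $u_1,\dots,u_k$ and $p^1,\dots,p^{k-1}$ have been fixed. The method names $z^k$. We choose $p^k$ orthogonal to $z^k$ in case (a), and orthogonal to $z^1,\dots,z^k$ in case (b). We answer the first part of the iteration with the matrix
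$$\hat J_k:=10\theta\Big(\sum_jz_j^k\Big)I+2\sum_{i<k}\big((p^i)^Tz^k\big)a_ia_i^T,$$
which involves only vectors that are already fixed.

Once the method has submitted its points, we choose a unit vector $u_{k+1}$ orthogonal to $u_1,\dots,u_k$ and to all points and right-hand sides submitted so far. For each of the new points $x$, we compute $g(x)$ and $\nabla g(x)$ from the formula
$$A_jx=5\theta x+\sum_{i\le k}p_j^i\,(a_i^Tx)\,a_i. \tag{16}$$

After the method has produced $\tilde x$, we complete the orthonormal system by vectors $u_{N+2},\dots,u_M$ orthogonal to $\tilde x$ and to everything submitted. This is possible because $n\ge2KN+M+1$. The remaining $p^k$ come from Lemma 5.1, with no orthogonality requirement in case (a), and orthogonal to $z^1,\dots,z^N$ in case (b).

*Consistency.* Fix $k\le N$ and let $U:=\operatorname{span}\{u_{k+1},\dots,u_M\}$. The points and right-hand sides of iteration $k$ lie in $U^\perp$, whereas $a_i\in U$ for $i>k$. Hence (16) is correct for the final instance. Since $(p^k)^Tz^k=0$, we also have
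$$J(z^k)-\hat J_k=2\sum_{i>k}\big((p^i)^Tz^k\big)a_ia_i^T.$$
In case (b), this difference is zero. In case (a), the symmetric matrices $J(z^k)$ and $\hat J_k$ both leave $U$ and $U^\perp$ invariant, and they agree on $U^\perp$. Their shifts and the Moore-Penrose inverses of these shifts then agree on $U^\perp$ as well.

Thus all answers are correct. Being deterministic, the method outputs $\tilde x$ on the final instance.

*The gap.* Suppose that $g_j(\tilde x)\ge-1$ for all $j$. Then (15) gives $|a_k^T\tilde x|\le2$. Since $u_{N+2}^T\tilde x=0$,
$$u_1^T\tilde x=\sum_{k=1}^{N+1}a_k^T\tilde x\le2(N+1)=M/4.$$
Therefore $\operatorname{gap}(\tilde x)\ge u_1^T(\hat x/2-\tilde x)/(2M)\ge1/8$. $\square$

For solver access, the upper and lower bounds match up to logarithms.

**Corollary 5.3** *Consider the problems with constant $F$, constraints $g_j(x)=1-x^TA_jx$ with positive definite $A_j$, and $\operatorname{gap}\le1$ on $X$. Let $K\ge m+1$ and $0<\varepsilon<1/8$, and let $n$ be sufficiently large in terms of $m$ and $K$. With solver access, the optimal worst-case number of iterations that a deterministic method needs to find $x\in X$ with $\operatorname{gap}(x)\le\varepsilon$ is*
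$$\Omega(m^{1/3})\qquad\text{and}\qquad O\big(m^{1/3}\log^{8/3}(2m)\log(1/\varepsilon)\big).$$

**Proof.** The lower bound is Theorem 5.2 (a). For the upper bound, we run Algorithm 3.2 with $x^0=0$, $R=2$ and $G_0=1$. One iteration per stage provides $g(x)$ and $\nabla g(x)$.

Since $F'=0$, the matrix of every subproblem is a positive multiple of a positive definite matrix $J(z)$; see (6) and the sentence after it. The stationarity condition of (3) has the form
$$J(z)d=b+\nabla g(x)\zeta$$
with an unknown $\zeta\in\mathbb R^m$. The vector $b$ is a known combination of $F$ and the vectors $A_jy^j$. Hence $m+1$ solves express $d$ as an affine function of $\zeta$, and the remaining complementarity conditions contain only known data.

One evaluation at $x+d$ then provides $2A_jd=\nabla g_j(x)-\nabla g_j(x+d)$ for all $j$. This determines $Q_k(d)$, the update (S.3) and the new vectors $A_jy^j$. So each subproblem costs one iteration, and Theorem 4.5 applies. $\square$

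## 6 Final Remarks

Under (A1)–(A3), a monotone variational inequality with $m$ convex quadratic constraints reduces to about $m^{1/3}\log(1/\varepsilon)$ variational inequalities on polyhedra. For deterministic methods with solver access, the exponent cannot be improved. The constants in Algorithm 3.1 were chosen to keep the proofs short and are far too conservative for computation. No numerical experiments were made.

Several questions remain open. With explicit access to $J(z)$, the optimal exponent lies between $1/4$ and $1/3$, and we have not determined it. Our lower bounds do not cover randomized methods. Finally, Lemma 2.2 uses the fact that the linearization error of a quadratic constraint scales with the square of the stepsize. This fails for general second-order cone constraints, and it would be interesting to know whether polyhedral subproblems can beat the bound $\sqrt m$ in that case too.
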